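# EXACT ASYMPTOTIC ACCURACY OF SIGNAL RECOVERY FROM GROUPED DATA

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

A band-limited signal bounded by $a|t|^{-(r+1)}$ is to be recovered from $2n+1$ equally spaced noisy samples that have been grouped into $2N+1$ weighted sums. Pawlak and Stadtmüller obtained the mean square error $O(n^{-2(r+1)/(2r+3)})$ with $N$ of order $n^{(p+r+1)/(p(2r+3))}$, where $p$ is the order of the weight function. We show that $N$ of order $n^{1/(2r+3)}$ suffices, even for plain block averages. For Gaussian noise we find the asymptotic minimax error over the whole time axis, including its constant, when the sampling step and $2N+1$ linear summaries are chosen optimally. It follows that this order of $N$ is necessary. We also find the exact asymptotic minimax error at a fixed point, for grids up to and including the Nyquist grid. That result assumes blocks of equal size, a grouping rule that is stably invertible on the signal band, and a sampling step that is at most polynomially small in the record length.

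**KEYWORDS:** band-limited signals, data grouping, compression, minimax risk, exact constants, Nyquist grid

## 1. SIGNAL RECOVERY AND DATA GROUPING

Let $\mathrm{BL}(\Omega)$ be the class of real signals of finite energy whose Fourier transform $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$ vanishes outside $[-\Omega,\Omega]$. By the sampling theorem, one exact value per Nyquist interval $\pi/\Omega$ determines such a signal. Noisy values must be taken much more densely. We consider the data
$$y_j=f(j\tau)+\varepsilon_j,\qquad |j|\le n, \tag{1}$$
where the $\varepsilon_j$ are uncorrelated, with mean zero and variance $\sigma^2>0$. Fix $a>0$ and $r\ge0$, write $s=r+1$, and let
$$\mathcal F=\{f\in \mathrm{BL}(\Omega):\ |f(t)|\le a|t|^{-s}\ \text{ for } t\ne0\}.$$
Given a grid size $h=m\tau\le\pi/\Omega$ and a weight function $w$, the record is reduced to
$$Y_k=\frac1m\sum_j w\Big(k-\frac jm\Big)y_j,\qquad |k|\le N. \tag{2}$$
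The choice $w=\mathbf 1_{[-1/2,1/2)}$ is called simple grouping. We put $T=Nh$ and $\operatorname{sinc}x=(\sin x)/x$.

Pawlak and Stadtmüller [1] apply an ideal low-pass filter to the $Y_k$. For weights of order $p$ on $[-1/2,1/2)$ and $|t|<T$, their theorem bounds the mean square error by
$$4\frac{\sigma^2\Omega}{\pi}\tau+\eta_1T^{-2s}+\eta_2h^{2p}+\eta_3\tau^2. \tag{3}$$
This gives the rate $n^{-2s/(2s+1)}$, known for ungrouped data [2], when $N$ is of order $n^{(p+s)/(p(2s+1))}$. See also their later chapter [3]; our comparisons refer to the statement in [1]. The bound (3) raises two questions:

- (a) How many numbers must be kept if no accuracy is to be lost?
- (b) What is the smallest error that any method can achieve from the data (2)?

Much is known about related noiseless problems. Recovery from filtered samples and local averages is treated in [4]–[6]. Zhang [7] inverts the averaging filter and obtains exponentially small truncation errors under fixed oversampling. For point samples, efficient windows are given in [8]–[10]. Huang and Zhang [11] determine the optimal error in the central sampling interval for signals of bounded energy, up to constant factors and including the Nyquist rate. These results do not give the statistical risk over $\mathcal F$ or the necessary number of summaries. We answer (a) and (b) asymptotically, with exact constants, under the conditions of Section 2.

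Our starting point is the inversion used in [4], [7]. Grouping is a filter with transfer function $W(h\omega)$, where
$$W(\theta)=\frac1m\sum_j w(j/m)e^{-ij\theta/m}.$$
The term $h^{2p}$ in (3) arises from treating $W$ as if it were equal to one. Undoing the filter leads to the estimate
$$\tilde f(t)=\mathbf 1_{\{|t|\le T/2\}}\;h\sum_{|k|\le N}Y_kK_0(t-kh),\qquad K_0(x)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\frac{e^{i\omega x}}{W(h\omega)}\,d\omega. \tag{4}$$
The exact constants require refinements of (4), which are given in (15) and (18).

## 2. ACCURACY OF RECONSTRUCTION AND THE NUMBER OF GRID POINTS

We replace the moment conditions of [1] by the following assumption, in which $w$, $L$ and $c_0>0$ are fixed.

**(G)** The ratio $m=h/\tau$ is an integer and $h\le\pi/\Omega$. The weight $w$ is real, bounded and zero outside $[-L,L]$. Every sample with a nonzero weight in (2) is observed. Finally, $|W(\theta)|\ge c_0$ for $|\theta|\le\Omega h$.

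For simple grouping the last condition holds for all $m$, with $c_0=2/\pi$. If $w$ is Riemann integrable with integral one, then $W\to\hat w$ uniformly on $[-\pi,\pi]$ as $m\to\infty$. The condition then holds for large $m$ and small $h$. If $w$ is also nonnegative and vanishes outside $[-1/2,1/2]$, it holds for large $m$ and all $h\le\pi/\Omega$. Blocks may overlap.

The effect of grouping on the noise is described by
$$S(\theta)=\frac1m\sum_{j=0}^{m-1}\Big|\sum_k w\Big(k+\frac jm\Big)e^{-ik\theta}\Big|^2,\qquad \kappa=\frac1{\Omega h}\int_0^{\Omega h}\frac{S(\theta)}{|W(\theta)|^2}d\theta,\qquad V=\kappa\frac{\sigma^2\Omega}{\pi}\tau .$$
The Cauchy–Schwarz inequality gives $S\ge|W|^2$, so $\kappa\ge1$. Under (G), $\kappa$ is bounded.

**Theorem 1** *Assume (G), let $w$ vanish outside $[-1/2,1/2)$, and let $N\ge1$. For all $f\in\mathcal F$ and all real $t$,*
$$E(\tilde f(t)-f(t))^2\le\kappa\frac{\sigma^2\Omega}{\pi}\tau+\eta T^{-2s}, \tag{5}$$
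*where $\eta$ depends only on $\Omega,r,a,w,c_0$. For simple grouping, $\kappa\le2\ln2$, and $\kappa\to2\ln2$ if $m\to\infty$ and $h\to\pi/\Omega$.*

The last two terms of (3) have disappeared, so $h$ need not tend to zero. Taking $h$ of order one, $T$ of order $n^{1/(2s+1)}$ and $\tau$ of order $T/n$ gives the rate of [1] with $N$ of order $n^{1/(2r+3)}$. For simple grouping and $r=0$, the cost per time point falls from $n^{1/2}$ to $n^{1/3}$ kernel evaluations. As $r\to\infty$ the exponent tends to $0$ instead of $1/4$.

Theorem 1 extends to non-integer $m\ge1$ when $w$ has bounded variation. One replaces $W$ and $S$ throughout by $\hat w$ and $\int w^2$, and adds $O(\tau^2/h^2)$ to (5).

We turn to question (b). For independent Gaussian errors define
$$R(t)=\inf_{f^*}\sup_{f\in\mathcal F}E(f^*-f(t))^2,\qquad R=\sup_{t\in\mathbb R}R(t),$$
where $f^*$ ranges over all measurable functions of the data (2). Our upper bounds use linear estimates, so they hold for all noise allowed in (1). We consider sequences of schemes such that
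$$\tau\to0,\qquad T\to\infty,\qquad \tau\ge T^{-A}\ \text{ for some fixed } A. \tag{6}$$
Let $\alpha=\arg W(\pi)$, chosen arbitrarily if $W(\pi)=0$, and put
$$\delta=\frac\pi h-\Omega,\qquad b(t)=\frac{a\,\exp\big(-\delta\sqrt{T^2-t^2}\big)}{\big(T+\sqrt{T^2-t^2}\big)^{s}} .$$
The point $t$ may vary along the sequence.

**Theorem 2** *Assume (G) and (6). Suppose either that $t$ is bounded, or that $\delta T$ is bounded and $|t|\le(1-\gamma)T$ for a fixed $\gamma>0$. Then*
$$R(t)\le(1+o(1))\,V+\Big(\sin^2\Big(\frac{\pi t}h-\alpha\Big)+o(1)\Big)\,b(t)^2. \tag{7}$$
*Equality holds in (7) if also $\tau|t|^{2s}\to0$, and in particular for bounded $t$.*

For example, on the Nyquist grid with an even weight, the unavoidable truncation term at a fixed point is $a^2(2T)^{-2s}(\sin^2\Omega t+o(1))$. A slightly finer grid multiplies it by $e^{-2\delta T}$. When $\delta T/\ln T\to\infty$, the term is absorbed in $o(V)$, so (7) makes no claim about the noiseless exponents of [10], [11].

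The bound (3) covers the whole record, so we next consider the worst point.

**Theorem 3** *Under (G) and (6),*
$$(1-o(1))\max\{V,a^2T^{-2s}\}\le R\le(1+o(1))\,(V+a^2T^{-2s}).$$
*If $\delta T\to\infty$, then*
$$R\sim\max\{V,\ a^2T^{-2s}\}. \tag{8}$$
*When $V\sim a^2T^{-2s}$, the condition $\delta T\to\infty$ is also necessary for (8).*

We do not determine the exact constant of $R$ when $\delta T$ stays bounded.

To answer question (a), we allow every linear compression. Let $R^*(n,N)$ be the infimum of $R$ over all $\tau>0$ and all nonrandom linear maps $\mathbb R^{2n+1}\to\mathbb R^{2N+1}$ used in place of (2). For $N\ge n$ this is the minimax risk of the full record. Put
$$T_n=\Big(\frac{\pi a^2n}{\sigma^2\Omega}\Big)^{1/(2r+3)},\qquad N_n=\frac{\Omega T_n}{\pi}.$$

**Theorem 4** *As $n\to\infty$ and $N\to\infty$ in any manner,*
$$R^*(n,N)\sim a^2\Big(\frac{\pi}{\Omega}\min\{N,N_n\}\Big)^{-2(r+1)}. \tag{9}$$
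*Grouping with B-spline weights of sufficiently high fixed order attains this value asymptotically, to within any prescribed factor greater than one.*

Thus linear compression can be asymptotically free of loss if and only if $\liminf N/N_n\ge1$. It can preserve the rate if and only if $\liminf N/N_n>0$. By (8), simple grouping on a grid slightly finer than the Nyquist grid attains the optimal risk of a full record that is shorter by the factor $2\ln2\approx1.39$. Overlapping spline weights remove this loss as their order grows. Such weights are familiar from cascaded decimation filters [12].

## 3. PROOFS

Constants $C,c>0$ may depend on the fixed parameters, but not on $f,t,\tau,h,n,N$. All bounds are uniform over $\mathcal F$. We write $O(T^{-\infty})$ for a term that is $O(T^{-\ell})$ for every $\ell$. Under (6), such a term is $o(\tau)$.

### 3.1. Preliminaries and proof of Theorem 1

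We use the Duffin–Schaeffer inequality [13, Section 6.2]: an entire function $F$ of exponential type at most $\Omega$, real and bounded by one on the real axis, satisfies $|F(\xi+iv)|\le\cosh\Omega v$.

**Lemma 1** *Every $f\in\mathcal F$ satisfies, for complex $z$,*
$$|f(z)|\le\min\{a|z|^{-s},\,C(1+|z|)^{-s}\}\,e^{\Omega|\operatorname{Im}z|}. \tag{10}$$
*For fixed $v$ and real $|\xi|\to\infty$,*
$$|f(\xi+iv)|\le(1+o(1))\,a|\xi|^{-s}\cosh\Omega v. \tag{11}$$

*Proof.* The function $z^se^{i\Omega z}f(z)$ has polynomial growth in the upper half-plane and is bounded by $a$ on the real axis. The Phragmén–Lindelöf principle and symmetry give the first bound in (10). The maximum principle on $|z|\le1$ gives the second.

If $f_\ell\in\mathcal F$ and $|\xi_\ell|\to\infty$, the functions $a^{-1}|\xi_\ell|^sf_\ell(\xi_\ell+z)$ form a normal family by (10). Every limit is real on the real axis and bounded by $e^{\Omega|\operatorname{Im}z|}$. The Duffin–Schaeffer inequality applied to these limits proves (11). ∎

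Put $g(z)=m^{-1}\sum_jw(j/m)f(z-j\tau)$. Then $EY_k=g(kh)$ and $\hat g(\omega)=W(h\omega)\hat f(\omega)$, and $g$ satisfies the second bound in (10). Splitting the sample indices into residue classes modulo $m$ and using Parseval's identity gives
$$\operatorname{Var}\sum_kc_kY_k=\frac{\sigma^2}{2\pi m}\int_{-\pi}^{\pi}\Big|\sum_kc_ke^{ik\theta}\Big|^2S(\theta)\,d\theta\le\frac Cm\sum_kc_k^2. \tag{12}$$
We also use this quadratic form for infinite sequences $(c_k)\in\ell^2$.

The functions $W$, $S$ and each of their derivatives are bounded uniformly in $m$. Hence there is a fixed $d_0\in(0,\Omega]$ with $|W(h\omega)|\ge c_0/2$ for $|\omega|\le\Omega+d_0$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1/2]$ and zero on $[1,\infty)$. For $0<d\le d_0$ define the real kernel $K_d$ by
$$\hat K_d(\omega)=\frac{\chi((|\omega|-\Omega)/d)}{W(h\omega)}.$$
These kernels are uniformly bounded, and integration by parts gives
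$$|K_0(x)|\le C|x|^{-1},\qquad |K_d(x)|\le C_\ell|x|^{-1}(d|x|)^{-\ell},\quad \ell\ge0. \tag{13}$$
We have $f=K_d*g$ for $0\le d\le d_0$. If also $d\le\delta$, both factors lie in $\mathrm{BL}(\pi/h)$. Therefore
$$f(t)=h\sum_{k\in\mathbb Z}g(kh)K_d(t-kh),\qquad h\sum_{k\in\mathbb Z}K_d(t-kh)e^{ik\theta}=e^{it\theta/h}\hat K_d(\theta/h), \tag{14}$$
the second identity holding in $L^2(-\pi,\pi)$.

*Proof of Theorem 1.* For $|t|>T/2$ the error is at most $a(T/2)^{-s}$. For $|t|\le T/2$, (13) and (14) bound the bias by $Ch\sum_{|k|>N}|kh|^{-s-1}\le CT^{-s}$. By (12) and (14), the untruncated series has variance exactly $V$. The $Y_k$ are uncorrelated, so truncation cannot increase it. This proves (5).

For simple grouping, $S=1$ and $|W(\theta)|=|\sin(\theta/2)/(m\sin(\theta/2m))|\ge\operatorname{sinc}(\theta/2)$ on $[-\pi,\pi]$. Since $x/\sin x$ is increasing,
$$\kappa\le\frac2\pi\int_0^{\pi/2}\frac{x^2}{\sin^2x}\,dx=2\ln2,$$
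with equality in the stated limit.

For the extension to non-integer $m$, use $g(x)=\int w(u)f(x-hu)du$. By (10) and Cauchy's estimate, $|f'(x)|\le C(1+|x|)^{-s}$. The error bound for Riemann sums of functions of bounded variation gives
$$|EY_k-g(kh)|\le \frac{C}{m(1+|kh|)^{s}},\qquad \operatorname{Var}Y_k=\frac{\sigma^2}m\Big(\int w^2+O(1/m)\Big).$$
The squares of the coefficients in (4) sum to $O(h)$, and $\sum_k(1+|kh|)^{-2s}=O(1/h)$. So the additional squared bias and variance are $O(m^{-2})$. ∎

**Lemma 2** *Assume (G), $T\to\infty$, $d\le\delta$, $d\to0$ and $dT\to\infty$. For fixed $\gamma>0$ and uniformly in $|t|\le(1-\gamma)T$, the estimate*
$$h\sum_{|k|\le N}Y_kK_d(t-kh) \tag{15}$$
*has variance $(1+o(1))V$ and bias $O(T^{-s}(dT)^{-\ell})$ for every $\ell$.*

*Proof.* For $|k|>N$ we have $|t-kh|\ge\gamma|kh|$, so the bias bound follows from (13) and (14). The untruncated series has variance $V+O(\tau d)$. The squares of the omitted coefficients sum to $O(h/T)$. By (12), omitting them changes the standard deviation by $O(\sqrt{\tau/T})$. ∎

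### 3.2. Two lower bounds

The noise is Gaussian in all lower bounds. We use the van Trees inequality [14] in the following form. If the Fisher information about $\lambda\in[-\lambda_0,\lambda_0]$ in a Gaussian shift model is at most $\mathcal I$, then the quadratic Bayes risk under the prior $\lambda_0^{-1}\cos^2(\pi\lambda/2\lambda_0)$ is at least $(\mathcal I+\pi^2/\lambda_0^2)^{-1}$. The reduction to a least favorable one-dimensional family is classical; see [15].

**Lemma 3** *Assume (G) and $\tau(1+|t|)^{2s}\to0$, and fix $\beta\in(0,1)$. There is a prior on $\beta\mathcal F$ under which the Bayes risk for $f(t)$ is at least $(1-\beta-o(1))V$.*

*Proof.* Since $S/|W|^2$ is bounded on the band, we can fix a smooth even function $0\le\chi_1\le1$, supported in $(-\Omega,\Omega)$, such that
$$D:=\frac1{2\pi}\int\chi_1(\omega)\frac{S(h\omega)}{|W(h\omega)|^2}d\omega\ge(1-\beta)\frac{\kappa\Omega}\pi .$$
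Let $\hat\psi(\omega)=\chi_1(\omega)S(h\omega)|W(h\omega)|^{-2}e^{-i\omega t}$. Then $\psi$ is real, $\psi(t)=D$, and $|\psi(x)|\le C(1+|x-t|)^{-s}$. So $\lambda\psi\in\beta\mathcal F$ for $|\lambda|\le\lambda_0=c(1+|t|)^{-s}$.

Let $\mu_k$ be the mean of $Y_k$ under $\psi$. By the Cauchy–Schwarz inequality and (12),
$$\Big(\sum_kc_k\mu_k\Big)^2=\Big|\frac1{2\pi}\int\hat\psi(\omega)W(h\omega)\sum_kc_ke^{ikh\omega}d\omega\Big|^2\le\frac{D}{\sigma^2\tau}\operatorname{Var}\sum_kc_kY_k .$$
Thus the information about $\lambda$ is at most $D/(\sigma^2\tau)$. The Bayes risk for $\lambda D$ is at least $D^2/(D\sigma^{-2}\tau^{-1}+\pi^2\lambda_0^{-2})\sim\sigma^2\tau D$. ∎

**Lemma 4** *Suppose that the data depend only on samples taken in $[-X,X]$, where $X\to\infty$, and that their number is bounded by a fixed power of $X$. Then $R\ge(1-o(1))a^2X^{-2s}$.*

*Proof.* We use a power of the sinc function, as in [16]. Fix $\beta>0$ and put
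$$t=(1+\beta)X,\quad X'=(1+2\beta)X,\quad \ell=\lfloor\beta\Omega X/e\rfloor,\quad u(x)=\operatorname{sinc}^\ell\big(\Omega(x-t)/\ell\big).$$
Then $|u(x)|\le\min\{1,(\beta X/(e|x-t|))^\ell\}$. For $|x|\ge X'$ we have $\beta X/|x-t|\le X'/|x|$. Hence $f=a(X')^{-s}u$ belongs to $\mathcal F$ once $\ell\ge s$.

On $[-X,X]$ we have $|u|\le e^{-\ell}$. The total variation distance $\Delta$ between the laws of the data under $f$ and $-f$ therefore tends to zero. The average of the two risks at $t$ is at least $(1-\Delta)f(t)^2=(1-\Delta)a^2(X')^{-2s}$. Let $\beta\to0$. ∎

### 3.3. Proof of Theorem 2

By passing to subsequences, we may assume that either $\delta\ge T^{-3/4}$ throughout or $\delta<T^{-3/4}$ throughout. In the first case $b(t)=O(T^{-\infty})$. The theorem then follows from Lemma 2 with $d=T^{-3/4}$ and from Lemma 3.

Assume from now on that $\delta<T^{-3/4}$, and put $\Lambda=\pi/h$. Then $\Lambda\to\Omega$, and eventually $|W|\ge c_0/2$ on $[-\pi,\pi]$. For $u>0$ define, with principal branches,
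$$\rho_u(z)=\sqrt{u^2-z^2},\qquad\Phi_u(z)=(u+\rho_u(z))^se^{\delta\rho_u(z)}.$$
These functions are analytic off the real rays $|z|\ge u$. In the upper half-plane, $\rho_u(z)=-iz+O(u^2/|z|)$ as $z\to\infty$. On the rays, the boundary values of $\rho_u$ are imaginary and $|\Phi_u(x)|=|x|^s$. The exponential factor is the one behind the windows of [8], [9], while the algebraic factor matches the envelope of $\mathcal F$. Since $\delta\sqrt T\to0$,
$$\frac a{\Phi_u(x)}\sim b(t),\qquad\rho_u(x)\sim\rho_T(t)\ge cT, \tag{16}$$
uniformly for real $x,u$ with $|x-t|\le2\sqrt T$ and $|u-T|\le2\sqrt T$.

**Step 1: the estimate.** Put $U=T+h/2$, $\Psi=\Phi_U/\rho_U$, $J=[t-\sqrt T,t+\sqrt T]$ and $K=K_{d_0}$. Let
$$e_k(x)=\operatorname{sinc}(\Lambda(x-kh))\frac{\Psi(kh)}{\Psi(x)},\qquad|k|\le N, \tag{17}$$
and $e_k=0$ for $|k|>N$. Our estimate is
$$f^*=\int_JK(t-x)\sum_{|k|\le N}Y_ke_k(x)\,dx. \tag{18}$$

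**Step 2: a formula for the error.** Contour integrals are a standard tool for sampling series with a multiplier; see [17]. Fix $v\ge1$. Let $\Gamma$ be the positively oriented boundary of the plane with the two half-strips $\{|\operatorname{Re}z|\ge U,\ |\operatorname{Im}z|\le v\}$ removed. For $x\in J$ put
$$I(x)=\frac1{2\pi i}\int_\Gamma\frac{g(z)\Psi(z)}{(z-x)\sin\Lambda z}\,dz,\qquad H(x)=\frac{I(x)}{\Psi(x)} .$$
At $\pm U$ the integrand is $O(|z\mp U|^{-1/2})$, so small indentations there contribute nothing in the limit. For a fixed scheme, the integrand is $O(|z|^{-2})$ on the circles $|z|=(\ell+\frac12)h$ as $\ell\to\infty$, because $\Omega+\delta=\Lambda$. The residues at $x$ and at $kh$, $|k|\le N$, give
$$g(x)-\sum_{|k|\le N}g(kh)e_k(x)=H(x)\sin\Lambda x. \tag{19}$$
This holds at grid points by continuity. It also shows that $I$ does not depend on $v$.

**Step 3: the bias.** Let $z=\xi+iv'$ with $|\xi|\ge U$ and $0<|v'|\le v$. Then
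$$|\rho_U'(z)|^2=\frac{|z|^2}{|z^2-U^2|}\le1+\frac U{|v'|}.$$
Integrating vertically shows that $\rho_U(z)$ is within $O(\sqrt T)$ of its boundary value at $\xi$. This gives the first of the following bounds on $\Gamma$, and the second follows from $|\rho_U(z)|^2=|z-U||z+U|$:
$$|\Phi_U(z)|\le(1+o(1))|\xi|^s,\qquad|\rho_U(z)|\ge\sqrt{\xi^2-U^2}. \tag{20}$$

Next let $F(z)=e^{i\Omega z}f(z)$ and $z=\xi+iv$, $|\xi|\ge U$. For large $T$, (10) and Cauchy's estimate on discs of radius $v$ give $|F'|\le C|\xi|^{-s}/v$ on the segment from $z-Lh$ to $z+Lh$. Thus
$$e^{i\Omega z}g(z)=\frac1m\sum_jw(j/m)e^{i\Omega j\tau}F(z-j\tau)=W(-\Omega h)F(z)+O(|\xi|^{-s}/v).$$
Use (11), the bound $|\sin\Lambda z|\ge\sinh\Omega v$, the limit $\Omega h\to\pi$, and symmetry. On all horizontal sides of $\Gamma$ we obtain
$$\Big|\frac{g(z)}{\sin\Lambda z}\Big|\le\Big(1+\frac Cv+o(1)\Big)a|W(\pi)||\xi|^{-s}, \tag{21}$$
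with $C$ independent of $v$.

On the vertical sides we have $|\sin\Lambda z|\ge1$, $|g\Phi_U|=O(1)$, $|z-x|\ge cT$ and $|\rho_U(z)|\ge\sqrt{U|\operatorname{Im}z|}$. They contribute $O(T^{-3/2})$ to $I(x)$. For the horizontal sides, combine (20) and (21) with
$$\frac1\pi\int_{|\xi|\ge U}\frac{d\xi}{|\xi-x|\sqrt{\xi^2-U^2}}=\frac2\pi\int_0^\infty\frac{d\lambda}{\lambda^2+U^2-x^2}=\frac1{\rho_U(x)} .$$
Letting first $T\to\infty$ and then $v\to\infty$ yields, uniformly on $J$,
$$|I(x)|\le(1+o(1))\frac{a|W(\pi)|}{\rho_U(x)} .$$
Since $|z-x|\ge cT$ on $\Gamma$, the same bounds give $I'(x)=O(T^{-2})$. By (16),
$$|H(t)|\le(1+o(1))|W(\pi)|\,b(t),\qquad\sup_{x\in J}|H(x)-H(t)|=o(b(t)).$$

Now $f=K*g$, the kernel $K$ decays faster than any power, and $\hat K(\Lambda)=1/W(\pi)$. In particular,
$$\int K(t-x)\sin\Lambda x\,dx=\frac{\sin(\Lambda t-\alpha)}{|W(\pi)|}.$$
Together with (18) and (19), this gives
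$$|Ef^*-f(t)|\le\big(|\sin(\Lambda t-\alpha)|+o(1)\big)b(t)+O(T^{-\infty}). \tag{22}$$

**Step 4: the variance.** We claim that
$$\sup_{x\in J}\sum_{k\in\mathbb Z}\big(e_k(x)-\operatorname{sinc}(\Lambda(x-kh))\big)^2\to0. \tag{23}$$
The terms with $|kh-x|\le\sqrt T$ contribute $o(1)$, by (16) and the identity $\sum_k\operatorname{sinc}^2(\Lambda(x-kh))=1$. The remaining squared sinc values sum to $O(T^{-1/2})$.

Under either hypothesis of the theorem, $\delta(U-\rho_U(x))\le\delta x^2/U=O(1)$ on $J$. Hence $\Phi_U(kh)\le C\Phi_U(x)$ for $|k|\le N$, and
$$e_k(x)^2\le\frac{CT^2}{(kh-x)^2(U^2-k^2h^2)} .$$
Sum this over $|kh-x|>\sqrt T$. The range $|kh|\le(1-\gamma/2)T$ gives $O(T^{-1/2})$, and the rest gives $O(T^{-1}\ln T)$. For bounded $t$ we take $\gamma=1/2$ here. This proves (23).

By Minkowski's inequality, the coefficients of the $Y_k$ in (18) are within $o(1)$ in $\ell^2$ of the sequence
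$$\int K(t-x)\operatorname{sinc}(\Lambda(x-kh))dx=\frac h{2\pi}\int_{-\Lambda}^\Lambda\frac{e^{i\omega(t-kh)}}{W(h\omega)}d\omega .$$
For this sequence the form (12) equals $V+O(\tau\delta)$. Since $1/m=O(\tau)$, we get $\operatorname{Var}f^*=(1+o(1))V$. With (22), this proves (7).

**Step 5: a signal that the grouped data cannot detect.** Put $u=T+2\sqrt T$, $G(x)=1/\Phi_u(x+i0)$ and $M(x)=\max\{|x|,T\}^{-s}$. Then $|G|\le M$, and $G$ is real on $[-u,u]$. For a fixed scheme, $e^{-i\delta z}/\Phi_u(z)$ is analytic and $O((1+|z|)^{-s})$ in the upper half-plane. It therefore belongs to the Hardy space $H^2$, and the Paley–Wiener theorem shows that the spectrum of $G$ lies in $[\delta,\infty)$.

Let $G_1$ be the convolution of $G$ with $T^{-1/2}\phi(x/\sqrt T)$, where $\phi$ is a fixed smooth probability density supported in $[-1,1]$. Then $G_1$ is real on $[-T,T]$. Since $M(x-x')\le(1+|x'|/T)^sM(x)$,
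$$|G_1|\le(1+o(1))M,\qquad|G_1^{(\ell)}|\le C_\ell T^{-\ell/2}M. \tag{24}$$
The function $P(x)=e^{-i\Lambda x}G_1(x)$ has spectrum in $[-\Omega,\infty)$.

Fix a smooth $\zeta$ supported in $[-\Omega-d_0,-\Omega+d_0]$ and equal to one near $-\Omega$. Define $Z$ and $Q$ by $\hat Z=\zeta$ and $\hat Q(\omega)=\zeta(\omega)/W(h\omega)$. Both decay faster than any power, uniformly over the schemes. Set
$$f_0=-a|W(\pi)|\operatorname{Im}(P*Q).$$
The spectrum of $P*Q$ lies in $[-\Omega,0]$, so $f_0\in\mathrm{BL}(\Omega)$. We have
$$(P*Q)(x)=e^{-i\Lambda x}\int G_1(x-x')e^{i\Lambda x'}Q(x')dx',\qquad\hat Q(-\Lambda)=\frac{e^{i\alpha}}{|W(\pi)|}. \tag{25}$$
By (24), $P*Q=\hat Q(-\Lambda)P+O(T^{-1/2}M)$. Hence
$$|f_0(x)|\le(1+o(1))\,a|x|^{-s}\quad\text{uniformly in }x. \tag{26}$$
At $x=t$, apply (16) to the part $|x'|\le\sqrt T$ of (25). The rest is $O(T^{-\infty})$, so
$$f_0(t)=\big(\sin(\Lambda t-\alpha)+o(1)\big)b(t)+O(T^{-\infty}). \tag{27}$$

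The grouping filter is real and turns $Q$ into $Z$. Thus the mean of $Y_k$ under $f_0$ is $-a|W(\pi)|\operatorname{Im}(P*Z)(kh)$. Since $\zeta=1$ near $-\Lambda$, the function $e^{i\Lambda x}Z(x)$ has integral one and all higher moments zero. Taylor's formula and (24) give $P*Z=P+O(T^{-\infty})$. But $P(kh)=(-1)^kG_1(kh)$ is real for $|k|\le N$. All grouped means of $f_0$ are therefore $O(T^{-\infty})$.

By (12) and $S\ge|W|^2\ge c_0^2/4$, the eigenvalues of the covariance matrix of the $Y_k$ are at least $c\tau\ge cT^{-A}$. Also $N=O(T)$. So adding $\lambda f_0$, $|\lambda|\le1$, to any signal changes the law of the data by $O(T^{-\infty})$ in total variation.

**Step 6: the lower bound.** Suppose that $\tau|t|^{2s}\to0$, and fix $\beta\in(0,1/2)$. Draw $f_1$ from the prior of Lemma 3, and let $f=f_1\pm(1-2\beta)f_0$ with an independent fair sign. By (26), eventually $f\in\mathcal F$.

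By (10), it suffices to consider estimates bounded by a fixed constant. Replacing the law under $f$ by the law under $f_1$ then changes the risk by $O(T^{-\infty})$. After this replacement the sign is independent of the data, so the cross term vanishes when we average over it. Hence
$$R(t)\ge(1-\beta-o(1))V+(1-2\beta)^2f_0(t)^2-O(T^{-\infty}).$$
Insert (27) and let $\beta\to0$. ∎

### 3.4. Proof of Theorem 3

The lower bound follows from Lemma 3 at $t=0$ and Lemma 4 with $X=T+Lh$.

For the upper bounds, estimate $f(t)$ by zero when $|t|>(1-\gamma)T$. The squared error there is at most $a^2((1-\gamma)T)^{-2s}$. If $\delta T\to\infty$, use (15) with $d=\min\{\delta,T^{-1/2}\}$ at the remaining points. Its risk is $(1+o(1))V+o(T^{-2s})$. Letting $\gamma\to0$ proves (8). This upper bound does not use the condition $\tau\ge T^{-A}$.

If $\delta T$ is bounded, use (7) instead. It holds for every sequence of points with $|t|\le(1-\gamma)T$, and hence uniformly. Since $b(t)\le aT^{-s}$, a subsequence argument gives the general upper bound.

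Finally, suppose that $\delta T$ is bounded along a subsequence. Choose bounded $t$ with $\sin^2(\pi t/h-\alpha)=1$. Theorem 2 gives $R\ge(1-o(1))V+cT^{-2s}$ along that subsequence. This contradicts (8) when $V\sim a^2T^{-2s}$. ∎

### 3.5. Proof of Theorem 4

Note that $\sigma^2\Omega T_n/(\pi n)=a^2T_n^{-2s}$.

**The limit imposed by $n$.** Suppose that the full record is available. If $n\tau\le T_n$, Lemma 4 gives $R\ge(1-o(1))a^2T_n^{-2s}$.

If $n\tau>T_n$, fix $\psi$ with $\hat\psi$ smooth, even, supported in $(-\Omega,\Omega)$, $0\le\hat\psi\le1$, and $D=\psi(0)\ge(1-\beta)\Omega/\pi$. Then $\lambda\psi\in\mathcal F$ for $|\lambda|\le c$. The sum $\sum_j\psi(j\tau)^2$ is at most $D/\tau$ for $\tau\le\pi/\Omega$, and is bounded for larger $\tau$. For large $n$, the information about $\lambda$ is thus at most $Dn/(\sigma^2T_n)$. The van Trees inequality gives $R(0)\ge(1-\beta-o(1))a^2T_n^{-2s}$.

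Both bounds are uniform in $\tau$, so $R^*\ge(1-o(1))a^2T_n^{-2s}$.

**The limit imposed by $N$.** We count dimensions, in the spirit of [18]. Fix $\beta\in(0,1)$ and a real Schwartz function $B\in\mathrm{BL}(\beta\Omega)$ with $B(0)=1$. Put $\Omega'=(1-\beta)\Omega$, $x_k=k\pi/\Omega'$, and
$$u_k(x)=\operatorname{sinc}(\Omega'(x-x_k))\,B(x-x_k),\qquad|k|\le N+1.$$
These $2N+3$ functions lie in $\mathrm{BL}(\Omega)$, and $u_k(x_\ell)$ is one for $k=\ell$ and zero otherwise. Hence some combination $u=\sum c_ku_k$ with $\max|u|=1$ is annihilated by all $2N+1$ summaries. Its coefficients satisfy $|c_k|=|u(x_k)|\le1$.

Let $X=(1+\beta)x_{N+1}$. For $|x|\ge X$ we have $|x-x_k|\ge\beta|x|/(1+\beta)$. So, for large $N$,
$$|u(x)|\le CN|x|^{-s-1}\le(X/|x|)^s .$$
Therefore $\pm aX^{-s}u\in\mathcal F$. The summaries have the same law under these two signals, so $R\ge a^2X^{-2s}$. Letting $\beta\to0$ gives $R^*\ge(1-o(1))a^2(\pi N/\Omega)^{-2s}$.

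**Attainment.** Fix $\beta\in(0,1)$, and let $w$ be the $q$-fold convolution of $\mathbf 1_{[-1/2,1/2)}$. Then $\hat w(\theta)=\operatorname{sinc}^q(\theta/2)$. Choose
$$\tau=\frac{T_n}n,\qquad m=\Big\lfloor\frac{(1-\beta)\pi}{\Omega\tau}\Big\rfloor,\qquad N'=\lfloor\min\{N,N_n\}\rfloor,$$
and keep $Y_k$ for $|k|\le N'$. Then $h\to(1-\beta)\pi/\Omega$, and eventually $(N'+q/2)h\le n\tau$.

By convergence of Riemann sums and Parseval's identity, $W\to\hat w$ and $S(\theta)\to\sum_\ell|\hat w(\theta+2\pi\ell)|^2$ uniformly on $[-\pi,\pi]$. So (G) holds eventually, and $\kappa$ converges to
$$\kappa_q=1+\frac1{(1-\beta)\pi}\int_0^{(1-\beta)\pi}\sum_{\ell\ne0}\Big(\frac\theta{\theta+2\pi\ell}\Big)^{2q}d\theta .$$
Dominated convergence gives $\kappa_q\to1$ as $q\to\infty$. Since $\delta$ is bounded away from zero, the upper bound in (8) applies:
$$R\le(1+o(1))\max\Big\{\kappa_q\,a^2T_n^{-2s},\ a^2\Big((1-\beta)\frac\pi\Omega\min\{N,N_n\}\Big)^{-2s}\Big\}.$$
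Let $q\to\infty$ and then $\beta\to0$. Together with the two lower bounds, this proves (9). ∎
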